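# Non-Gaussian Component Analysis Is Hard in Only a Few Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

In non-Gaussian component analysis (NGCA), an isotropic random vector in $\mathbb R^n$ is the sum of standard Gaussian noise on an unknown subspace and an independent signal on its orthogonal complement. The task is to find the signal subspace. Known algorithms take time $n^{f}$, where $f$ grows with the order of the first non-Gaussian moment, and statistical query lower bounds indicate that this is unavoidable.

We show that the difficulty is confined to a number of directions that depends neither on $n$ nor on the dimension of the signal. Suppose only that every marginal of the signal is at Kolmogorov distance at least $D$ from the Gaussian. We give a polynomial time algorithm that uses $n^2\,\mathrm{poly}(\log n,1/D,1/\epsilon)$ samples and finds all but $\tilde O(1/D)$ directions of the signal, to accuracy $\epsilon$. No moments beyond the second are assumed. More generally, about $n^{2m}$ samples suffice to find all but $\tilde O(D^{-1/m})$ directions. This tradeoff is tight up to a logarithm: statistical query algorithms with the accuracy of $n^{2m+2-\delta}$ samples miss $\Omega(D^{-1/m})$ directions.

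The analysis rests on a higher-order form of Sudakov's theorem. If a distribution on $\mathbb R^k$ has $4m$ Gaussian moments, then its typical marginal is within $O(k^{-m}\log k)$ of the Gaussian.

## 1 Introduction

### 1.1 Motivation

NGCA [BKS+06] models data whose informative directions cannot be told from noise by their variance. We observe samples of an isotropic vector $X=Z+S$ in $\mathbb R^n$. Here $Z$ is standard Gaussian on an unknown subspace $\Gamma$, and $S\in\Gamma^\perp$ is independent of $Z$. We want to find $\Gamma^\perp$. Its dimension $d$ is arbitrary, and so is the dependence among the coordinates of $S$.

Goyal and Shetty [GS19] solved this problem in time polynomial in $n$ for every $d$. They assume that $S$ is $K$-subgaussian and that each marginal of $S$ differs from the Gaussian in one of its first $r$ moments. The degree of their polynomial grows with both $r$ and $K$. The dependence on $r$ appears to be inherent, since a single direction that matches many Gaussian moments is already hard to find [DKS17].

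That lower bound concerns one hidden direction. It leaves open the case for which the algorithm of [GS19] was designed. If the signal has a million dimensions and is non-Gaussian in all of them, can all of them be hard?

They cannot. Typical projections of a high-dimensional distribution tend to be Gaussian, and a signal can avoid this only in ways that its low moments reveal. We determine how many directions can stay hidden at each polynomial sample size.

### 1.2 Related Work

Vempala and Xiao [VX11] gave a polynomial time algorithm for constant $d$. The Reweighted PCA of Tan and Vershynin [TV18] finds at least one direction for arbitrary $d$, with an exponent that grows with $r$. The entropy descent of [GS19] finds all directions, and the appendix of that paper sketches a cumulant method that works with about $n^r$ tensor entries. For $d=1$, Dudeja and Hsu [DH22] study a spectral estimator and its sample complexity.

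Lower bounds for moment-matching signals are known for statistical queries [DKS17, DKRS23], sum-of-squares relaxations [DKPP24] and polynomial threshold tests [DKLP25]. Lattice reduction evades such bounds for certain discrete signals [DK22, ZSWB22]. We know of no earlier work that bounds the number of directions to which this hardness can apply.

**Typical marginals.** The study of random projections goes back to Sudakov [Sud78] and Diaconis and Freedman [DF84]. In dimension $k$, Klartag and Sodin [KS12] obtained the rate $1/k$ for independent coordinates with bounded fourth moments. Bobkov, Chistyakov and Götze [BCG20] obtained $(\log k)/k$ under a second order correlation condition, and Klartag [Kla26] removed the logarithm for log-concave measures. The case $m=1$ of our Theorem 5.1 is essentially the result of [BCG20], and we follow their Fourier approach. Taylor expansion of a kernel against the difference of two measures also appears in [Kla26].

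**Borrowed tools.** Stein's identity was used for NGCA in [BKS+06]. Gaussian reweighting comes from [BV08, TV18], and Gaussian damping from [AGNR15]. Our second stage uses matrix versions of kernel Stein discrepancies [CSG16, LLJ16]. The lower bound uses the correlation method of [FGRVX17, DKS17]. Its construction is a multidimensional relative of the one for anti-concentration detection in [DKRS23].

### 1.3 Our Contribution

Say that $X$ has *gap* $D$ if every unit marginal of $S$ is at Kolmogorov distance at least $D$ from $\mathcal N(0,1)$. The hypotheses of [GS19] imply a gap that does not depend on $n$ or $d$ (Fact 2.2). Our upper bound (Theorem 10.1) and lower bound (Theorem 9.1) give the following picture for fixed small $D$ and $n\to\infty$.

| Samples | Directions missed in the worst case |
|---|---|
| $n^\beta$, $\beta<2$ | not bounded in terms of $D$ |
| $n^\beta$, $2<\beta<4$ | $\tilde\Theta(1/D)$ |
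| $n^\beta$, $4<\beta<6$ | $\tilde\Theta(1/\sqrt D)$ |
| $n^\beta$, $2m<\beta<2m+2$ | $\tilde\Theta(D^{-1/m})$ |

The tilde hides a factor $\log^{1/m}(2/D)$ and a constant depending on $m$. Up to that factor, extra samples help only when the exponent crosses an even integer.

In particular, under the hypotheses of [GS19], $\tilde O(n^2)$ samples recover all but a constant number of directions, whatever $r$ and $K$ are. For complete recovery, the large exponent can be moved from $n$ to the dimension of the *noise*: time $n^{O(1)}((\dim\Gamma+2)/\epsilon)^{C(D)}$ suffices (Corollary 10.3). There is also a guarantee that needs no gap (Corollary 10.2).

The algorithm works from samples, and its guarantee is unconditional. The lower bound is for statistical queries, where we read tolerance $\tau$ as $\tau^{-2}$ samples, and it has a counterpart for low-degree tests. We have not optimized the powers of $\log n$, $1/D$ and $1/\epsilon$ in the sample size.

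### 1.4 Organization of the Paper

Section 2 fixes notation, Section 3 gives the algorithm, and Section 4 outlines its analysis. Section 5 proves the theorem on typical marginals. Section 6 collects estimates for reweighted distributions, with two proofs deferred to Appendix A. Sections 7 and 8 analyze the two stages of the algorithm. Section 9 proves the lower bound, and Section 10 proves the main theorem and its corollaries.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. For a random scalar or vector, $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. A prime on a random variable denotes an independent copy. The variable $g$ is standard normal with distribution function $\Phi$, and
$$\rho(Y)=\sup_x|\Pr[Y\le x]-\Phi(x)|.$$
We write $P_V$ for the orthogonal projection onto $V$, and abbreviate $P=P_{\Gamma^\perp}$.

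**Definition 2.1.** A vector $X=Z+S$ follows the *isotropic NGCA model* if $Z\sim\mathcal N(0,P_\Gamma)$, the vector $S\in\Gamma^\perp$ is independent of $Z$, $\mathbb EX=0$ and $\mathbb EXX^T=I$. It has *gap* $D$ if $\rho(\langle X,v\rangle)\ge D$ for every unit $v\in\Gamma^\perp$.

A subspace $V$ is *$\epsilon$-sound* if $\|P_VP_\Gamma\|\le\epsilon$. We say that it *misses* $d-\dim V$ directions, where $d=\dim\Gamma^\perp$.

Every unit vector of an $\epsilon$-sound subspace is within $\epsilon$ of $\Gamma^\perp$. If $\epsilon<1$ and no direction is missed, then $\|P_V-P\|\le\epsilon$.

**Fact 2.2.** If $Y$ is $K$-subgaussian and $|\mathbb EY^i-\mathbb Eg^i|\ge D_0$ for some $i\le r$, then $\rho(Y)$ is at least a positive function of $(r,K,D_0)$.

Indeed, integration by parts bounds the moment difference by $2L^i\rho(Y)$ plus an integral over $|x|>L$. That integral is at most $D_0/2$ for some $L=L(r,K,D_0)$.

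**Fact 2.3** (Esseen; see [Fel71, XVI.3]). For a real random variable $Y$ and $\sigma,\tau>0$,
$$\rho(Y/\sigma)\le C\int_0^\tau\big|\mathbb Ee^{itY}-e^{-\sigma^2t^2/2}\big|\frac{dt}t+\frac C{\sigma\tau}.$$

**Fact 2.4** ([Tro15, Theorem I]). Let $S_i$ be independent centered $d_1\times d_2$ random matrices. Put $v=\max(\|\sum\mathbb ES_iS_i^T\|,\|\sum\mathbb ES_i^TS_i\|)$ and $\ell=4(1+2\lceil\log(d_1+d_2)\rceil)$. Then
$$\Big(\mathbb E\big\|\textstyle\sum S_i\big\|^2\Big)^{1/2}\le\sqrt{\ell v}+\ell\,\big(\mathbb E\max_i\|S_i\|^2\big)^{1/2}.$$

**Constants.** We fix an integer $m\ge1$. The letters $C,c$ denote positive constants that depend only on $m$ and may change from line to line. For $D\in(0,1)$ and $\epsilon\in(0,1/2)$, all parameters are expressed through the integer
$$\Lambda=\lceil C_*\log(2n)/(D\epsilon)\rceil .$$
The constant $C_*=C_*(m)\ge 2m$ is chosen last. Thus $D\Lambda$, $\epsilon\Lambda$ and $\Lambda/\log(2n)$ exceed any constant $C$ that we meet. Running times count real arithmetic operations, and eigendecompositions of $n\times n$ matrices are taken to be exact.

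## 3 The Algorithm

For a positive semidefinite matrix $R$, define the weight and the features
$$w(x)=\exp\big(\tfrac12(\operatorname{tr}R-x^TRx)\big),\qquad \psi_j(x)=(R^{1/2}x)^{\otimes j}.$$
For a polynomial map $\psi:\mathbb R^n\to\mathbb R^M$, let $\nabla\psi$ be its $n\times M$ matrix of partial derivatives, and put
$$F_\psi(x)=x\,(w\psi)(x)^T-\nabla(w\psi)(x)=w(x)\big((I+R)x\,\psi(x)^T-\nabla\psi(x)\big).$$
When the expectations are finite, Gaussian integration by parts conditionally on $S$ gives
$$z^T\,\mathbb EF_\psi(X)=0\qquad\text{for all }z\in\Gamma. \tag{3.1}$$
This holds for every $R$, whether or not $R$ preserves $\Gamma$.

**Algorithm 1: Shrink**

1. Set $A\leftarrow I$ and $a\leftarrow n$.
2. While $a>\Lambda^5\sqrt n$:
   - Set $R\leftarrow A^TA/a$.
   - Let $\hat B$ be the average of $w(X)((I+R)XX^T-I)$ over $\Lambda^{66}n^2$ fresh samples.
   - Set $A\leftarrow A(I-\hat B\hat B^T/\Lambda)$ and $a\leftarrow(1-\Lambda^{-10})a$.
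3. Return $Q=(1-1/n)A^TA+I/n$.

**Algorithm 2: Moments$(Q,a)$**

1. Set $\alpha=\Lambda^{-16}/a$, $R=\alpha Q$ and $N=\lceil\Lambda^{28}\sqrt n\,\alpha^{-(4m-1)}\rceil$. Draw two fresh batches of $N$ samples.
2. For $0\le j<4m$, let $\hat B_{j,1}$ and $\hat B_{j,2}$ be the averages of $F_{\psi_j}(X)$ over the two batches. Let $\hat M_j$ be the symmetric part of $\hat B_{j,1}\hat B_{j,2}^T$.
3. Set $H=Q^{-1}-I+\Lambda^{16}\sum_{j<4m}(\alpha^{-j}\hat M_j+\Lambda^{-19}I)$.
4. Return the span $V$ of the eigenvectors of $H$ with eigenvalue greater than $1$.

**Algorithm 3: Full Algorithm**

1. Set $\beta=\Lambda^{-5}/n$. Keep each incoming sample $x$ with probability $e^{-\beta|x|^2/2}$, and multiply the kept samples by $\sqrt{1+\beta}$. Use only these *damped* samples below.
2. Compute $Q$ by Shrink.
3. Return Moments$(Q,\Lambda^6\sqrt n)$.

## 4 Proof Sketch

The number of missed directions is controlled by the following statement.

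**Theorem** (informal version of Theorem 5.1). *A distribution on $\mathbb R^k$ with $4m$ nearly Gaussian moments has a marginal within $O(k^{-m}\log k)$ of the Gaussian.*

So it is enough to output a sound $V$ such that $4m$ moments are nearly Gaussian on $V^\perp$. The missed subspace $V^\perp\cap\Gamma^\perp$ has gap $D$, which forces its dimension $k$ to satisfy $k^{-m}\log k\gtrsim D$. Higher moments need not exist, so we use the moments of a slightly reweighted distribution.

The main obstacle is to achieve this with only $n^{2m}$ samples. The weight $w$ hardly changes the distribution when both $\|R\|_F$ and $\operatorname{tr}(RP)$ are small. For $R=\alpha I$, the first condition permits $\alpha\approx1/\sqrt n$, but the second requires $\alpha\lesssim1/d$. The first stage removes the second constraint.

**Theorem** (informal version of Proposition 7.3). *With about $n^2$ samples, Shrink finds a matrix $Q$ that nearly fixes $\Gamma$ and has $\operatorname{tr}(QP)\lesssim\sqrt n$.*

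The reason is again that typical marginals tend to be Gaussian. While $\|AP\|_F$ is large, the gap forces $|AS|^2$ to fluctuate on the scale of its mean. A reweighted covariance matrix detects this, and each round shrinks $\|AP\|_F$ by a fixed factor. The data are never projected, so (3.1) stays exact and the errors of successive rounds only add.

**Theorem** (informal version of Proposition 8.2). *Given such a $Q$, Moments finds a suitable $V$ with about $n^{2m}$ samples.*

Here $\alpha\approx1/\sqrt n$, and a discrepancy in the moment of order $j+1$ contributes about $\alpha^j$ to $\hat M_j$. The noise in $\hat M_j$ is about $n/N$ for even $j$, but only $\sqrt n/N$ for odd $j$. The two largest values, $j=4m-2$ and $j=4m-1$, therefore both require $N\approx n^{2m}$.

For the lower bound, we place mass about $k^{-m}$ near the origin of $\mathbb R^k$. Every marginal sees this mass, and it can be hidden from $4m+3$ moments.

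## 5 From Matching Moments to a Gaussian Marginal

**Theorem 5.1.** *Let $k\ge2$ and let $Y$ be a random vector in $\mathbb R^k$. Suppose that $|\mathbb E\langle Y,v\rangle^i-\mathbb Eg^i|\le k^{-3m}$ for all unit $v$ and all $i\le4m$. Then, for $v$ uniform on the sphere,*
$$\mathbb E_v\,\rho(\langle Y,v\rangle)\le Ck^{-m}\log k .$$

*Proof.* Let $\mu$ be the law of $Y$, and let $G$ be a standard Gaussian vector with law $\gamma$. Since $G$ satisfies the hypothesis too, each bound proved for $Y$ also holds for $G$. Put $U(x)=(|x|^2-k)/\sqrt k$. For a tensor $T$ of order $j\le4m$ with $|T|\le1$, write $T(x)=\langle T,x^{\otimes j}\rangle$.

*Step 1: polynomials.* By polarization, every mixed moment of $Y$ of order at most $4m$ is within $Ck^{-3m}$ of its Gaussian value. There are at most $Ck^{4m}$ orthonormal Hermite polynomials of degree at most $4m$, and each has boundedly many bounded coefficients. By Cauchy–Schwarz,
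$$\Big|\int f\,d(\mu-\gamma)\Big|\le Ck^{-m}\|f\|_{L^2(\gamma)}\qquad(\deg f\le4m). \tag{5.1}$$
We have $\mathbb ET(G)^4\le|\mathbb EG^{\otimes4j}|=(\mathbb E\langle G,G'\rangle^{4j})^{1/2}\le Ck^j$, and the moments of $U(G)$ are bounded uniformly in $k$. Hence, for integers with $2i+j\le4m$,
$$\|U^iT\|_{L^2(\gamma)}\le Ck^{j/4},\qquad|\mathbb EU(Y)^iT(Y)|\le Ck^{j/4}. \tag{5.2}$$
The cases $(i,j)=(2m,0)$ and $(0,4m)$ give
$$\Pr[|Y|^2<k/2]\le Ck^{-m},\qquad\mathbb E\langle Y,Y'\rangle^{4m}=|\mathbb EY^{\otimes4m}|^2\le Ck^{2m}. \tag{5.3}$$

*Step 2: absolute values.* We claim that
$$\mathbb E\,|U(Y)|^{2m-j/2}\,|T(Y)|\le Ck^{j/4}\qquad(0\le j\le4m). \tag{5.4}$$
Split $j=j_1+j_2$ with $j_1,j_2\le2m$. View $T$ as a matrix, with singular value decomposition $\sum_l\sigma_l\,a_l\otimes b_l$. Set $T_1=\sum\sigma_l\,a_l\otimes a_l$ and $T_2=\sum\sigma_l\,b_l\otimes b_l$. These tensors have orders $2j_1$ and $2j_2$ and norm at most one. They define nonnegative forms, and $T(x)^2\le T_1(x)T_2(x)$. So the left side of (5.4) is at most
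$$\prod_{i=1,2}\big(\mathbb E|U(Y)|^{2m-j_i}T_i(Y)\big)^{1/2}.$$
If $j$ is even, choose $j_1$ and $j_2$ even. The integrands are then polynomials of degree $4m$, and (5.2) applies. If $j$ is odd, choose $j_1,j_2=(j\pm1)/2$ and apply the even case to $T_1$ and $T_2$. This proves (5.4).

*Step 3: characteristic functions.* Let $\theta\sim\mathcal N(0,I/k)$, and for $t>0$ put
$$\delta(t)^2=\mathbb E_\theta\big|\mathbb E_Ye^{it\langle Y,\theta\rangle}-e^{-t^2|\theta|^2/2}\big|^2 .$$
We show that $\delta(t)\le Ck^{-m}$, uniformly in $t$. Let $s=t^2/k$, and define
$$\Psi=\bigoplus_{j\ge0}\Psi_j,\qquad\Psi_j(x)=e^{-s|x|^2/2}s^{j/2}x^{\otimes j}/\sqrt{j!}.$$
Then $\langle\Psi(x),\Psi(x')\rangle=e^{-s|x-x'|^2/2}=\mathbb E_\theta e^{it\langle x-x',\theta\rangle}$. Hence $|\Psi(x)|=1$ and $\delta(t)=|\int\Psi\,d(\mu-\gamma)|$. By (5.3), restricting this integral to $\mathcal A=\{|x|^2\ge k/2\}$ changes it by at most $Ck^{-m}$.

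Consider first the components with $j\ge4m$. For $x,x'\in\mathcal A$, the sum $\sum_{j\ge4m}\langle\Psi_j(x),\Psi_j(x')\rangle$ has absolute value at most
$$\min\big\{1,\ (s\langle x,x'\rangle)^{4m}e^{s|\langle x,x'\rangle|-t^2/2}\big\}\le C(\langle x,x'\rangle/k)^{4m}.$$
To see the inequality, use the second term when $|\langle x,x'\rangle|\le k/4$, and the first otherwise. Now integrate against $\mu\otimes\mu$ and $\gamma\otimes\gamma$. By (5.3), these components together contribute at most $Ck^{-m}$ to $\delta(t)$.

Next fix $j<4m$ and a unit tensor $T$ of order $j$. With $u=U(x)/\sqrt k$, we have
$$\sqrt{j!}\,\langle T,\Psi_j(x)\rangle\mathbf 1_{\mathcal A}(x)=k^{-j/2}f(u)T(x),\qquad f(u)=t^je^{-t^2(1+u)/2}\mathbf 1_{u\ge-1/2}.$$
On $[-1/2,\infty)$, the derivatives of $f$ of orders $0,\dots,2m$ are bounded by $C$, uniformly in $t$. Let $q=2m-j/2$, and let $f_0$ be the Taylor polynomial of $f$ at $0$ of degree $\lceil q\rceil-1$. Then $|f-f_0|\le C|u|^q$ on $[-1,\infty)$. For $|u|\le1/2$ this is Taylor's theorem, and for $|u|>1/2$ it holds for $f$ and $f_0$ separately.

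The polynomial $f_0(u)T(x)$ has degree less than $4m$. By (5.1) and (5.2), it contributes at most $Ck^{-m}$. By (5.4), the remainder contributes at most $Ck^{-j/2-q/2+j/4}=Ck^{-m}$. This proves $\delta(t)\le Ck^{-m}$.

*Step 4: smoothing.* The bound on second moments also gives $\delta(t)\le Ct$. Apply Fact 2.3 to $\langle Y,\theta\rangle$ with $\sigma=|\theta|$ and $\tau=k^m$, and average over $\theta$. Since $\mathbb E|\theta|^{-1}\le C$ for $k\ge2$,
$$\mathbb E_v\,\rho(\langle Y,v\rangle)\le C\int_0^{k^m}\min(t,k^{-m})\frac{dt}t+Ck^{-m}\le Ck^{-m}\log k.\qquad\blacksquare$$

The measure constructed in Lemma 9.2 shows that the power $k^{-m}$ cannot be improved.

## 6 Damping and Reweighting

**Lemma 6.1.** *The damped samples have the form $X=Z+S$, where $Z\sim\mathcal N(0,P_\Gamma)$ and $S\in\Gamma^\perp$ are independent. They have moments of all orders, and*
$$\mathbb EXX^T\preceq(1+2\Lambda^{-5})I,\qquad\|X\|_{4\Lambda}\le2\Lambda^3\sqrt n .$$
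*Damping changes $\rho$ of each marginal by at most $2\Lambda^{-5}$.*

*Proof.* The acceptance probability factors over $\Gamma$ and $\Gamma^\perp$, which preserves independence. The Gaussian factor acquires variance $1/(1+\beta)$, and the rescaling restores it to one.

A sample is rejected with probability at most $\beta n/2=\Lambda^{-5}/2$. This gives the second moment bound. It also bounds the change in $\rho$, apart from the effect of rescaling, which is at most $\beta$. Finally, $\sup_{x\ge0}x^qe^{-\beta x^2/2}=(q/e\beta)^{q/2}$ gives $\|X\|_q\le\sqrt{q/\beta}$ for $q\ge2$. $\blacksquare$

From here to the end of Section 8, and in Appendix A, $X$ is the damped vector. Call $R\succeq0$ *admissible* if $\|R\|_F\le1/\Lambda$ and $\operatorname{tr}(RP)\le1$. Put
$$Y=R^{1/2}X,\qquad y=R^{1/2}S,\qquad\Theta=R^{1/2}P_\Gamma R^{1/2},\qquad J_q=(I+q\Theta)^{-1}.$$
Given $S$, we have $Y\sim\mathcal N(y,\Theta)$. Completing the square gives, for $q>0$ and any function $h\ge0$,
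$$\mathbb E[w(X)^qh(Y)\mid S]=\kappa_q\,e^{-qy^TJ_qy/2}\;\mathbb E[h(J_qy+G_q)\mid S]. \tag{6.1}$$
Here $G_q\sim\mathcal N(0,\Theta J_q)$ is independent of $S$, and $\kappa_q=e^{q\operatorname{tr}R/2}\det(I+q\Theta)^{-1/2}$. Note that $0\preceq\Theta\preceq R$ and $\operatorname{tr}\Theta=\operatorname{tr}R-\operatorname{tr}(RP)$. From $x-x^2/2\le\log(1+x)\le x$ we get
$$1\le\kappa_q\le\exp\big(\tfrac q2\operatorname{tr}(RP)+\tfrac{q^2}4\|R\|_F^2\big). \tag{6.2}$$

For $0\le j<4m$, define
$$\phi_j=w\psi_j,\qquad\Sigma_j=\mathbb E\phi_j(X)\phi_j(X)^T,\qquad K_j(x,x')=\langle\phi_j(x),\phi_j(x')\rangle=w(x)w(x')(x^TRx')^j .$$

**Lemma 6.2.** *For admissible $R$, the following hold.*

1. *$\|w(X)\|_{4\Lambda}\le2$, and $\|\mathbb Ew(X)^qXX^T\|\le C$ for $q=1,2$.*
2. *$\mathbb Ew(X)\langle e,Y\rangle^{4m}\le C$ for every unit vector $e$.*
3. *$\|K_j(X,X')\|_{2\Lambda}\le C$. Consequently $\|\Sigma_j\|_F\le C$, and $\|\phi_j(X)^T\Omega\,\phi_j(X)\|_\Lambda\le C\|\Omega\|_F$ for every $\Omega\succeq0$.*
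4. *If $j$ is odd, then $\|\Sigma_j\|\le C\|R\|$.*

**Lemma 6.3.** *Let $R$ be admissible, let $\xi=(I+R)X$, and let $\zeta=\zeta(X)\in\mathbb R^M$ with $M\le n^{4m}$. Let $\Delta$ be the average of $N$ independent copies of $\xi\zeta^T-\mathbb E\xi\zeta^T$, where $16\Lambda^6n\le N\le e^\Lambda$. Then*
$$(\mathbb E\|\Delta\|^2)^{1/2}\le\frac{C\Lambda^4}{\sqrt N}\Big(\|\zeta\|_\Lambda+\sqrt n\,\|\mathbb E\zeta\zeta^T\|^{1/2}\Big).$$

Both lemmas are proved in Appendix A. All batch sizes used below lie in the range required by Lemma 6.3.

## 7 Analysis of the Shrinking Stage

In this section the original vector has gap $D$, so the damped vector has gap $D/2$. Fix a matrix $A$ with $\|A\|\le1$. Put
$$\Omega=PA^TAP,\qquad b=\operatorname{tr}\Omega=\|AP\|_F^2,\qquad u=|AS|^2/b .$$
By Lemma 6.1, $\mathbb Eu\le1+2\Lambda^{-5}$.

**Lemma 7.1.** *If $b\ge\Lambda^5/2$, then $\mathbb E(1-u)_+\ge cD^2$.*

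*Proof.* Let $\theta\sim\mathcal N(0,\Omega/b)$, which lies in $\Gamma^\perp$. We have $\mathbb E|\theta|^2=1$ and $\operatorname{Var}|\theta|^2\le2/b$. Also $\sup_x|\Phi(x)-\Phi(x/\sigma)|\le C|\sigma^2-1|$. The gap therefore gives
$$D/2\le\mathbb E_\theta\,\rho(\langle S,\theta\rangle)+C/\sqrt b .$$

The function $\theta\mapsto\mathbb E_Se^{it\langle S,\theta\rangle}$ is $\sqrt2t$-Lipschitz. By the Gaussian Poincaré inequality, its variance is at most $Ct^2/b$. Its mean is $\mathbb Ee^{-t^2u/2}$.

Moreover, $|e^{-t^2u/2}-e^{-t^2/2}|\le C\min(t^2,1)|u-1|$. For $u\ge1/2$ this follows by differentiation. For $u<1/2$ the left side is at most $\min(t^2,1)$.

Fact 2.3, with $\sigma=1$ and $\tau\ge1$, now gives
$$D\le C\big(\tau/\sqrt b+(1+\log\tau)\,\mathbb E|u-1|+1/\tau\big).$$
Take $\tau$ to be a large constant multiple of $1/D$. The first and last terms are then at most $D/4$ each, so $\mathbb E|u-1|\ge cD^2$. To finish, use $2\mathbb E(1-u)_+=\mathbb E|u-1|+\mathbb E(1-u)$. $\blacksquare$

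**Lemma 7.2.** *Let $a\ge\Lambda^5\sqrt n$ and $b\le a$. Put $R=A^TA/a$ and $B=\mathbb Ew(X)((I+R)XX^T-I)$. Then $R$ is admissible, $\|B\|\le C$ and $PB=B$. If also $b\ge a/2$, then $\|AB\|_F^2\ge\Lambda^{-8}b$.*

*Proof.* We have $\|R\|_F\le\sqrt n/a\le\Lambda^{-5}$ and $\operatorname{tr}(RP)=b/a\le1$. Lemma 6.2(1) bounds $\|B\|$. Identity (3.1) with $\psi(x)=x$ gives $PB=B$.

Suppose that $b\ge a/2$, and let $\lambda=b/(2a)\in[1/4,1/2]$. The quantity $x(e^{\lambda x}-1)$ is nonnegative for all $x$, and it is at least $\lambda x^2$ for $x\ge0$. By Lemma 7.1,
$$\mathbb E(1-u)e^{\lambda(1-u)}\ge\mathbb E(1-u)+\lambda\,\mathbb E(1-u)_+^2\ge cD^4 .$$

We have $|y|^2=2\lambda u$ and $\|\Theta\|\le\Lambda^{-5}$. So (6.1) gives $\mathbb E[w\mid S]=\kappa_1e^{-\vartheta\lambda u}$ for some $\vartheta=\vartheta(S)\in[1-\Lambda^{-5},1]$. Replacing $\vartheta$ by $1$ changes $(1-u)e^{-\vartheta\lambda u}$ by at most $C\Lambda^{-5}$, uniformly in $u\ge0$. Since $\kappa_1\ge1$, it follows that $\mathbb Ew(1-u)\ge cD^4$.

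Now $X^T\Omega X=bu$, so
$$\operatorname{tr}(\Omega B)=-b\,\mathbb Ew(1-u)+\operatorname{tr}(\Omega R\,\mathbb EwXX^T).$$
The last term has absolute value at most $Cb\|R\|\le C\Lambda^{-5}b$. Hence
$$cD^4b\le|\operatorname{tr}(\Omega B)|=|\langle AP,AB\rangle|\le\sqrt b\,\|AB\|_F .$$
Thus $\|AB\|_F^2\ge cD^8b\ge\Lambda^{-8}b$. $\blacksquare$

**Proposition 7.3.** *Shrink uses at most $\Lambda^{77}n^2$ damped samples. With probability at least $1-C/\Lambda$, its output satisfies*
$$0\prec Q\preceq I,\qquad\operatorname{tr}(QP)\le\Lambda^6\sqrt n,\qquad z^T(Q^{-1}-I)z\le\epsilon^2/2\ \text{ for all unit }z\in\Gamma.$$

*Proof.* There are at most $\Lambda^{11}$ rounds. We show by induction that $\|A\|\le1$ and $\|AP\|_F^2\le a$. Both hold at the start.

Consider a round that begins with these bounds, and condition on the past. Apply Lemma 6.3 to $\zeta=wX$. By Lemmas 6.1 and 6.2, $\|\zeta\|_\Lambda\le4\Lambda^3\sqrt n$ and $\|\mathbb E\zeta\zeta^T\|\le C$. The remaining term $wI$ is a scalar average of bounded variance. So $\mathbb E\|\hat B-B\|^2\le C\Lambda^{14}n/(\Lambda^{66}n^2)$. Except with probability $C\Lambda^{-12}$,
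$$\|\hat B-B\|\le\eta:=\Lambda^{-20}/\sqrt n .$$
On this event $0\preceq I-\hat B\hat B^T/\Lambda\preceq I$, and $\|\hat B\hat B^T-BB^T\|/\Lambda\le\eta$.

The matrix $BB^T$ commutes with $P$, and $(I-BB^T/\Lambda)^2\preceq I-BB^T/\Lambda$. Therefore
$$\|A(I-BB^T/\Lambda)P\|_F^2\le b-\|AB\|_F^2/\Lambda\le(1-\Lambda^{-9})a .$$
The last inequality is trivial if $b<a/2$, and it follows from Lemma 7.2 otherwise. Replacing $B$ by $\hat B$ adds at most $\sqrt n\,\eta=\Lambda^{-20}$ to the Frobenius norm. The new value of $\|AP\|_F^2$ is thus at most $(1-\Lambda^{-10})a$, which completes the induction.

At termination $I/n\preceq Q\preceq I$ and $\operatorname{tr}(QP)\le\Lambda^5\sqrt n+1$.

Let $z\in\Gamma$ be a unit vector. In every round $B^Tz=0$, so the factor $I-\hat B\hat B^T/\Lambda$ moves $z$ by at most $\eta$. The matrix $A^TA$ is a product of at most $2\Lambda^{11}$ such contractions. Telescoping gives $|(I-Q)z|\le2\Lambda^{-9}/\sqrt n$. Finally, the identity $Q^{-1}-I=(I-Q)+(I-Q)Q^{-1}(I-Q)$ gives
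$$z^T(Q^{-1}-I)z\le2\Lambda^{-9}+4\Lambda^{-18}\le\epsilon^2/2.\qquad\blacksquare$$

## 8 Analysis of the Moment Stage

No gap is assumed in this section. We assume that the input to Moments satisfies
$$\sqrt n\le a\le\Lambda^6n,\quad0\prec Q\preceq I,\quad\operatorname{tr}(QP)\le a,\quad z^T(Q^{-1}-I)z\le\epsilon^2/2\ \text{ for unit }z\in\Gamma. \tag{8.1}$$
Then $\|R\|\le\alpha\le\Lambda^{-16}/\sqrt n$, and both $\|R\|_F$ and $\operatorname{tr}(RP)$ are at most $\Lambda^{-16}$. Let $B_j=\mathbb EF_{\psi_j}(X)$ and $M_j=B_jB_j^T$. By (3.1), $M_j$ vanishes on $\Gamma$.

**Lemma 8.1.** *With probability at least $1-C/\Lambda$, for all $j<4m$ and all unit vectors $v$,*
$$|v^T(\hat M_j-M_j)v|\le\tfrac12v^TM_jv+\Lambda^{-19}\alpha^j .$$

*Proof.* Fix $j$, and drop it from $B,M,\phi,\psi,\Sigma$. Put $\lambda=\|\Sigma\|$. Let $\Xi_1,\Xi_2$ be the errors of the two batch averages. Let $\Pi$ be the projection onto the row space of $B$, so that $\|\Pi\|_F\le\sqrt n$. Expanding the product gives
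$$v^T(\hat M-M)v=\langle B^Tv,\Pi(\Xi_1+\Xi_2)^Tv\rangle+v^T\Xi_1\Xi_2^Tv .$$
Hence $|v^T(\hat M-M)v|\le\frac12v^TMv+\mathcal E$, where
$$\mathcal E=\|\Xi_1\Pi\|^2+\|\Xi_2\Pi\|^2+\|\Xi_1\Xi_2^T\| .$$
We will prove that
$$\mathbb E\,\mathcal E\le C\Lambda^8(\sqrt n+n\lambda)/N. \tag{8.2}$$

Write $F_\psi=\xi\phi^T-L$, where $\xi=(I+R)X$ and $L=w\nabla\psi$. Split $\Xi_i=\Delta_i-E_i$ accordingly.

*Terms containing $E_i$.* Differentiating $(x^TRx')^j$ gives the following identities, in which terms with zero coefficient are omitted:
$$L(x')\phi(x)=jK_{j-1}(x,x')Rx,$$
$$L(x)L(x')^T=jK_{j-1}(x,x')R+j(j-1)K_{j-2}(x,x')(Rx')(Rx)^T .$$
By Hölder's inequality and Lemmas 6.1 and 6.2(3),
$$\big(\mathbb E\|\xi\,\phi(X)^TL(X')^T\|_F^2\big)^{1/2}\le C\alpha\Lambda^6n\le\sqrt n,$$
$$\big(\mathbb E\|L(X)L(X')^T\|_F^2\big)^{1/2}\le C(\|R\|_F+\alpha^2\Lambda^6n)\le1 .$$
Centering is a contraction in $L^2$, and the two batches are independent. So each of $\Delta_1E_2^T$, $E_1\Delta_2^T$ and $E_1E_2^T$ has expected Frobenius norm at most $\sqrt n/N$. Also $\|\mathbb EL^TL\|_F^2=\mathbb E\|L(X)L(X')^T\|_F^2\le1$, and therefore
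$$\mathbb E\|E_i\Pi\|_F^2\le\langle\mathbb EL^TL,\Pi\rangle/N\le\sqrt n/N .$$

*The term $\Delta_i\Pi$.* Apply Lemma 6.3 to $\zeta=\Pi\phi$. Lemma 6.2(3) gives $\|\zeta\|_\Lambda^2\le C\sqrt n$, and clearly $\|\mathbb E\zeta\zeta^T\|\le\lambda$. Hence $\mathbb E\|\Delta_i\Pi\|^2\le C\Lambda^8(\sqrt n+n\lambda)/N$.

*The term $\Delta_1\Delta_2^T$.* Condition on the second batch and apply Lemma 6.3 to $\zeta=\Delta_2\phi(X)$. Then average over the second batch. This gives
$$\mathbb E\|\Delta_1\Delta_2^T\|\le\frac{C\Lambda^4}{\sqrt N}\Big(\|\Delta_2\phi(X)\|_\Lambda+\sqrt n\,\mathbb E\|\Delta_2\Sigma^{1/2}\|\Big), \tag{8.3}$$
where the first norm is taken over both $X$ and the second batch.

Given $X$, the vector $\Delta_2\phi(X)$ is a centered average of $N$ independent copies of $(I+R)X'K_j(X',X)$. Symmetrization and the Khintchine inequality in Euclidean space yield
$$\|\Delta_2\phi(X)\|_\Lambda\le2\sqrt{\Lambda/N}\,\|\xi\|_{2\Lambda}\|K_j\|_{2\Lambda}\le C\Lambda^4\sqrt{n/N}.$$
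Next apply Lemma 6.3 to $\zeta=\Sigma^{1/2}\phi$. Here $\|\zeta\|_\Lambda^2\le C\|\Sigma\|_F\le C$ and $\mathbb E\zeta\zeta^T=\Sigma^2$. So
$$\mathbb E\|\Delta_2\Sigma^{1/2}\|\le C\Lambda^4(1+\sqrt n\,\lambda)/\sqrt N .$$
Substituting both bounds into (8.3) completes the proof of (8.2).

If $j$ is odd, Lemma 6.2(4) gives $n\lambda\le Cn\alpha\le\sqrt n$. The right side of (8.2) is then at most $C\Lambda^{-20}\alpha^{4m-1}$. If $j$ is even, then $\lambda\le C$, and the right side is at most $C\Lambda^{-20}\alpha^{4m-1}\sqrt n\le C\Lambda^{-20}\alpha^{4m-2}$. In both cases $\mathbb E\,\mathcal E\le C\Lambda^{-20}\alpha^j$. Markov's inequality and a union bound over $j$ finish the proof. $\blacksquare$

Let $X^*$ have density $w/\mathbb Ew$ with respect to the law of $X$.

**Proposition 8.2.** *Assume (8.1). Then $d_{TV}(X^*,X)\le\Lambda^{-7}$. With probability at least $1-C/\Lambda$, the output $V$ is $\epsilon$-sound and*
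$$|\mathbb E\langle X^*,v\rangle^i-\mathbb Eg^i|\le\Lambda^{-7}\qquad\text{for all unit }v\in V^\perp\text{ and all }i\le4m .$$

*Proof.* By (6.1) and (6.2), $\mathbb Ew^2\le\exp(2\Lambda^{-16})$ and $\mathbb Ew\ge1-\mathbb E|y|^2/2\ge1-\Lambda^{-16}$. The $\chi^2$ divergence of $X^*$ from $X$ is therefore at most $C\Lambda^{-16}$. This proves the first claim.

Put $\bar M=\Lambda^{16}\sum_j\alpha^{-j}M_j$. On the event of Lemma 8.1,
$$0\preceq Q^{-1}-I+\tfrac12\bar M\preceq H\preceq Q^{-1}-I+\tfrac32\bar M+8m\Lambda^{-3}I .$$
For unit $z\in\Gamma$ we get $|P_Vz|^2\le z^THz\le\epsilon^2/2+8m\Lambda^{-3}\le\epsilon^2$. So $V$ is $\epsilon$-sound.

For unit $v\in V^\perp$ we have $v^THv\le1$. Hence $v^TQ^{-1}v\le2$ and $|B_j^Tv|^2\le2\Lambda^{-16}\alpha^j$. The vector $e=R^{-1/2}v$ satisfies $|e|^2\le2/\alpha$ and $\langle\psi_j(x),e^{\otimes j}\rangle=\langle x,v\rangle^j$. Pairing $B_j^Tv$ with $e^{\otimes j}$ gives
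$$\Big|\mathbb E\,w(X)\big(\langle X,v+Rv\rangle\langle X,v\rangle^j-j\langle X,v\rangle^{j-1}\big)\Big|\le C\Lambda^{-8}.$$

Write $\mu_i=\mathbb E\langle X^*,v\rangle^i$, which is finite. We have $\langle X,Rv\rangle=\langle Y,R^{1/2}v\rangle$, so Lemma 6.2(2) gives $\|\langle X^*,Rv\rangle\|_{4m}\le C\sqrt\alpha\le C\Lambda^{-8}$. By Hölder's inequality,
$$|\mu_{j+1}-j\mu_{j-1}|\le C\Lambda^{-8}(1+\mu_{4m})\qquad(0\le j<4m).$$
The Gaussian moments satisfy this recursion with no error. By induction, $|\mu_i-\mathbb Eg^i|\le C\Lambda^{-8}(1+\mu_{4m})$ for all $i\le4m$. The case $i=4m$ shows that $\mu_{4m}\le C$, and the proposition follows. $\blacksquare$

## 9 A Matching Lower Bound

A statistical query of tolerance $\tau$ submits a function $f:\mathbb R^n\to[-1,1]$ and receives some number within $\tau$ of $\mathbb Ef(X)$. In this section we also allow $m=0$.

**Theorem 9.1.** *For each $m\ge0$ there is $c_m>0$ with the following property. Fix $k\ge1$, $0<D\le c_mk^{-m}$ and $0<\delta<1$. Let $n$ be sufficiently large, and let $k\le d\le n/2$.*

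*Suppose that on every isotropic NGCA instance with gap $D$ and $\dim\Gamma^\perp=d$, a statistical query algorithm returns, with probability at least $2/3$, a $\frac12$-sound subspace that misses fewer than $k$ directions. Then it makes $\exp(n^{\Omega(\delta/(m+1))})$ queries, or some query of tolerance less than $n^{-(m+1)+\delta}$.*

*This holds even for instances that are subgaussian with an absolute constant.*

**Lemma 9.2.** *There is $C_0=C_0(m)\ge1$ such that the following holds for every $k\ge1$, with $q=1/(C_0k^m)$. Some rotation-invariant probability measure $\nu$ on $\mathbb R^k$ matches $4m+3$ moments of the standard Gaussian measure $\gamma$ and satisfies $\nu(|x|\le q/8)\ge q/2$. It is $O(1)$-subgaussian, and $\chi^2(\nu,\gamma)<\infty$.*

*Proof.* Let $U=(|x|^2-k)/\sqrt k$, and let $0<r<1$. Draw $s$ uniformly from $[r^2/2,r^2]$. Let $\kappa$ be the rotation-invariant law under which $|x|^2$ equals $s$ or $2k-s$, each with probability one half. Under $\kappa$, the variable $U$ is symmetric and $|U|\le\sqrt k$. Hence $|\int U^id\kappa|\le k^m$ for all $i\le2m+1$.

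Consider the Gram matrix of $1,U,\dots,U^{2m+1}$ with respect to $\mathbf 1_{|U|\le1}\gamma$. It is positive definite for each $k$. By the central limit theorem it has a positive definite limit as $k\to\infty$, so its inverse is bounded uniformly in $k$. There is therefore a function $h$, equal to a polynomial in $U$ times $\mathbf 1_{|U|\le1}$, such that
$$\int U^ih\,d\gamma=\int U^id\kappa\quad(0\le i\le2m+1),\qquad|h|\le C_0k^m .$$
The constant $C_0$ does not depend on $r$ or $k$.

Take $r=q/8$ and $\nu=(1-qh)\gamma+q\kappa$. This is a rotation-invariant probability measure that matches $2m+1$ moments of $|x|^2$. It therefore matches all moments of degree at most $4m+3$. It gives mass at least $q/2$ to the ball of radius $r$.

Finally, $\nu\le2\gamma+\kappa$. The measure $\kappa$ has a bounded density, and it is a mixture of uniform laws on spheres of radius at most $\sqrt{2k}$. This gives the last two claims. $\blacksquare$

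*Proof of Theorem 9.1.* Let $n'=n-d+k\ge n/2$, and let $W\in\mathbb R^{n'\times k}$ be a uniformly random orthonormal frame. On the first $n'$ coordinates, use the law $\nu_W$ that equals $\nu$ on the range of $W$ and is independently standard Gaussian on its complement. On the last $d-k$ coordinates, use an independent vector that is $0$ or $\mathcal N(0,2I)$, each with probability one half.

This instance is isotropic and $O(1)$-subgaussian. Each unit marginal of its signal gives mass at least $q/4$ to $[-q/8,q/8]$, whereas the Gaussian gives at most $q/8$. So its gap is at least $q/16$, and we set $c_m=1/(16C_0)$. The last $d-k$ coordinates have a known law and can be integrated out of every query.

Let $L_W$ be the density of $\nu_W$ with respect to the standard Gaussian, and put $\chi^2=\chi^2(\nu,\gamma)$. Let $a_j$ be the normalized Hermite coefficient tensors of $d\nu/d\gamma-1$. They vanish for $j<4m+4$, and $\sum|a_j|^2=\chi^2$. With inner products in Gaussian $L^2$,
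$$|\langle L_W-1,L_{W'}-1\rangle|\le\sum_j|\langle a_j,(W^TW')^{\otimes j}a_j\rangle|\le\chi^2\|W^TW'\|^{4m+4}. \tag{9.1}$$
Put $\tau=n^{-(m+1)+\delta}$ and $t=n^{-1/2+\delta/(4m+4)}$. For large $n$ we have $\chi^2t^{4m+4}\le\tau^2/2$. Concentration on the sphere gives
$$\Pr[\|W^TW'\|>t]\le\eta:=2k^2e^{-n't^2/(2k^2)} .$$

Fix a query $f$. Let $\mathcal B$ be the set of frames with $\langle f,L_W-1\rangle>\tau$, and suppose that it has positive probability. Average $L_W-1$ over $\mathcal B$ and apply Cauchy–Schwarz. With (9.1), this gives
$$\tau^2\le\chi^2\big(t^{4m+4}+\eta/\Pr[\mathcal B]^2\big).$$
Hence $\Pr[\mathcal B]\le\sqrt{2\chi^2\eta}/\tau$, which is $\exp(-n^{\Omega(\delta/(m+1))})$. The same bound holds for $-f$.

Suppose the algorithm makes fewer queries than claimed, all of tolerance at least $\tau$. Answer them as if the first $n'$ coordinates were standard Gaussian. The resulting transcript and output $V$ are independent of $W$. By a union bound, all these answers are valid with probability $1-o(1)$.

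If $\dim V>d-k$, choose a unit vector $v\in V$ supported on the first $n'$ coordinates. Soundness requires $|W^Tv|^2\ge3/4$. But $\mathbb E|W^Tv|^2=k/n'$, so the algorithm succeeds with probability $o(1)$. $\blacksquare$

**Remark (low-degree tests).** Take $N\le n^{2m+2-\delta}$ samples of $\nu_W$, and let $\ell\le n^{\delta/(4m+4)}$. Expand the likelihood ratio against the Gaussian in Hermite polynomials. By the termwise bound in (9.1), its part of degree between $1$ and $\ell$ has squared norm at most
$$\sum_{i=1}^{\ell}(N\chi^2)^i\,\mathbb E\|W^TW'\|^{(4m+4)i}\le\sum_{i\ge1}\big(C_{m,k}N(\ell/n)^{2m+2}\big)^i=o(1).$$
So polynomials of degree $\ell$ fail to detect the last $k$ directions up to the same sample size.

## 10 Putting It All Together

In this section $X$ again denotes the original, undamped vector.

**Theorem 10.1 (Main Theorem).** *For every integer $m\ge1$ there is a constant $C_m$ with the following property. Let $X\in\mathbb R^n$ follow the isotropic NGCA model with gap $D$, and let $0<\epsilon<1/2$. The Full Algorithm uses at most*
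$$N_0=n^{2m}\Big(\frac{C_m\log(2n)}{D\epsilon}\Big)^{100m}$$
*samples and $O_m(N_0^3)$ time. With probability at least $1-\epsilon$, it returns a subspace $V$ such that*
$$\|P_VP_\Gamma\|\le\epsilon\qquad\text{and}\qquad\dim V\ge\dim\Gamma^\perp-C_m\Big(\frac{\log(2/D)}D\Big)^{1/m}.$$

*Proof.* Shrink uses at most $\Lambda^{77}n^2$ damped samples. Moments uses at most $4\Lambda^{88m+6}n^{2m}$. Drawing twice the total number of raw samples suffices, except with probability $\Lambda^{-5}$. Every matrix formed has at most $n^{4m}$ entries, which gives the time bound.

By Proposition 7.3, the input to Moments satisfies (8.1). So the conclusions of Proposition 8.2 hold, with total failure probability $C/\Lambda\le\epsilon$. In particular, $V$ is $\epsilon$-sound.

Let $k=\lceil C_1(D^{-1}\log(2/D))^{1/m}\rceil$. Choose $C_1=C_1(m)$ so large that $k\ge2$ and the bound in Theorem 5.1 is at most $D/2$. Then $k^m\le CD^{-2}\le\Lambda^2$, so $\Lambda^{-7}\le k^{-3m}$.

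Theorem 5.1 therefore applies to the projection of $X^*$ onto any $k$-dimensional subspace of $V^\perp$. Every such subspace contains a unit vector $v$ with $\rho(\langle X^*,v\rangle)\le D/2$. By Lemma 6.1 and Proposition 8.2,
$$\rho(\langle X,v\rangle)\le D/2+\Lambda^{-7}+2\Lambda^{-5}<D. \tag{10.1}$$
By the gap assumption, no such $v$ lies in $\Gamma^\perp$. Hence $d-\dim V\le\dim(V^\perp\cap\Gamma^\perp)<k$. $\blacksquare$

The gap was needed only for the first stage and for the last two sentences of this proof. Skipping the first stage gives a guarantee for every instance.

**Corollary 10.2.** *Let $X$ follow the isotropic NGCA model, with no gap assumed, and let $0<D<1$. Using $n^{4m}\Lambda^{O(m)}$ samples and time polynomial in this number, one can find, with probability at least $1-\epsilon$, an $\epsilon$-sound subspace $V$ with the following property. Every subspace of $V^\perp$ of dimension at least $C_m(D^{-1}\log(2/D))^{1/m}$ contains a unit vector $v$ with $\rho(\langle X,v\rangle)<D$.*

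*Proof.* Run Moments$(I,n)$ on damped samples. Condition (8.1) holds, and the proof of (10.1) is unchanged. $\blacksquare$

**Corollary 10.3.** *Let $X$ follow the isotropic NGCA model with gap $D$, and let $p=\dim\Gamma$ be unknown. With probability at least $1-\epsilon$, one can find a subspace $V$ with $\|P_V-P_{\Gamma^\perp}\|\le\epsilon$ using time and samples*
$$n^{O(1)}\big((p+2)/\epsilon\big)^{C(D)}.$$
*The exponent of $n$ is an absolute constant.*

*Proof.* By the method of moments, there is $m=m(D)$ such that any real variable whose first $4m$ moments are within $1/m$ of the Gaussian ones has $\rho\le D/2$. For this $m$, Proposition 8.2 gives (10.1) for every unit $v\in V^\perp$. The Full Algorithm then misses no direction. Call this the *complete algorithm*. In dimension $n_0$ it costs $(2n_0/\epsilon)^{C(D)}$.

Now let $k=k(D)$ bound the number of directions missed when $m=1$. One run with $m=1$ and accuracy $\epsilon/4$ gives a number $p'=n-\dim V\in[p,p+k]$. Let $N'$ be the cost of the complete algorithm in dimension $p'+k$ with accuracy $\epsilon/4$. Run the algorithm with $m=1$ again, this time with accuracy $\epsilon_1=c\epsilon/(N'\sqrt n)$, and call its output $V_1$. These runs fit within the stated budget.

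Put $\Gamma'=P_{V_1^\perp}\Gamma$ and $E=V_1^\perp\cap\Gamma^\perp$. Then $V_1^\perp=\Gamma'\oplus E$ is an orthogonal sum, with $\dim\Gamma'=p$ and $\dim E\le k$. Soundness gives $\|PP_{\Gamma'}\|\le2\epsilon_1$.

Given $S$, the vector $P_EX=P_ES$ is fixed, and $P_{\Gamma'}X$ is Gaussian. Its mean has norm at most $2\epsilon_1|S|$, and its covariance is within $4\epsilon_1^2$ of the identity on $\Gamma'$. So $P_{V_1^\perp}X$ is within total variation $C\epsilon_1\sqrt n$ of an isotropic NGCA instance with Gaussian subspace $\Gamma'$ and signal $P_ES$. That instance has gap $D$.

Run the complete algorithm on fresh samples projected to $V_1^\perp$. For small $c$, these can be coupled to samples of the exact instance except with probability $\epsilon/4$. We obtain $V_2\subseteq V_1^\perp$ with $\dim V_2=\dim E$ and $\|P_{V_2}P_\Gamma\|\le\|P_{V_2}P_{\Gamma'}\|\le\epsilon/4$. Then $V_1\oplus V_2$ has dimension $d$ and is $\epsilon$-sound. The three runs and the coupling fail with total probability at most $\epsilon$. $\blacksquare$

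## Appendix A: Proofs of the Reweighting Estimates

*Proof of Lemma 6.2.*

(1) By (6.1) and (6.2), $\mathbb E[w^q\mid S]\le\kappa_q$. Hence $\|w\|_{4\Lambda}\le\exp(1/2+1/\Lambda)\le2$. This bound uses nothing about the law of $S$. For a unit vector $v$ and $q=1,2$,
$$\mathbb Ew^q\langle X,v\rangle^2\le2\kappa_q\,\mathbb E\langle S,v\rangle^2+2\|w\|_{2q}^q\|\langle Z,v\rangle\|_4^2\le C .$$

(2) Put $\mu=J_1y$, so that $y^TJ_1y\ge|\mu|^2$. By (6.1), the conditional expectation given $S$ is at most $Ce^{-|\mu|^2/2}(1+|\mu|^{4m})$. This is bounded by $C$.

(3) We have $w(x)w(x')e^{\pm x^TRx'}=w((x\mp x')/\sqrt2)^2$ and $|s|^j\le j!(e^s+e^{-s})$. Each of $(X\mp X')/\sqrt2$ is a standard Gaussian on $\Gamma$ plus an independent vector in $\Gamma^\perp$. The first bound in (1) therefore gives $\|K_j\|_{2\Lambda}\le8\,j!$.

For every integer $q\ge1$ we have $\|\mathbb E(\phi_j\phi_j^T)^{\otimes q}\|_F^2=\mathbb EK_j(X,X')^{2q}$. Taking $q=1$ bounds $\|\Sigma_j\|_F$. Taking $q=\Lambda$ gives
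$$\mathbb E(\phi_j^T\Omega\phi_j)^\Lambda=\big\langle\Omega^{\otimes\Lambda},\mathbb E(\phi_j\phi_j^T)^{\otimes\Lambda}\big\rangle\le\big(\|\Omega\|_F\|K_j\|_{2\Lambda}\big)^\Lambda .$$

(4) It suffices to bound $\mathbb Ew^2\langle T,Y^{\otimes j}\rangle^2$ for a symmetric tensor $T$ of norm one. Put $\mu=J_2y$ and $\Theta'=\Theta J_2$. Then $\|\Theta'\|_F\le1$ and $\|\Theta'\|\le\|R\|$. Write $T\mu$ for the contraction of one index of $T$ with $\mu$.

Condition on $S$, and expand $\mathbb E\langle T,(\mu+G_2)^{\otimes j}\rangle^2$ by Wick's formula. There is one term for each partial matching of the $2j$ indices of two copies of $T$. Matched pairs are contracted with $\Theta'$, and unmatched indices with $\mu$. A contraction with $\Theta'$ inside one copy does not increase its norm. There are two cases.

- If some pair joins the two copies, the term has absolute value at most $\|R\|(1+|\mu|)^{2j}$.
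- Otherwise each copy has an unmatched index, because $j$ is odd. The term then has absolute value at most $|T\mu|^2(1+|\mu|)^{2j}$.

The factor $e^{-y^TJ_2y}\le e^{-|\mu|^2}$ in (6.1) absorbs $(1+|\mu|)^{2j}$. Viewing $T$ as an $n^{j-1}\times n$ matrix, we conclude that
$$\mathbb Ew^2\langle T,Y^{\otimes j}\rangle^2\le C\big(\|R\|+\mathbb E|TJ_2R^{1/2}S|^2\big)\le C\big(\|R\|+2\|TJ_2R^{1/2}\|_F^2\big)\le C\|R\|.\qquad\blacksquare$$

*Proof of Lemma 6.3.* Put $A_1=4\Lambda^3\sqrt n$ and $A_2=\|\zeta\|_\Lambda$. Then $\|\xi\|_\Lambda\le A_1$ and $\|\mathbb E\xi\xi^T\|\le C$.

The event $|\zeta|>eA_2$ has probability at most $e^{-\Lambda}\le1/N$. Splitting on this event and using Hölder's inequality gives
$$\big\|\mathbb E|\zeta|^2\xi\xi^T\big\|\le CA_2^2+CA_1^2A_2^2/N .$$
In the same way,
$$\big\|\mathbb E|\xi|^2\zeta\zeta^T\big\|\le CA_1^2\|\mathbb E\zeta\zeta^T\|+CA_1^2A_2^2/N .$$
Centering can only decrease these two variance terms. For the $N$ centered summands $S_i$,
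$$\big(\mathbb E\max_i\|S_i\|^2\big)^{1/2}\le2N^{2/\Lambda}\,\big\||\xi||\zeta|\big\|_{\Lambda/2}\le2e^2A_1A_2 .$$
Apply Fact 2.4, in which $\ell\le C\Lambda$. Since $A_1\le\sqrt N$,
$$(\mathbb E\|\Delta\|^2)^{1/2}\le\frac{C\Lambda}{\sqrt N}\big(A_2+A_1\|\mathbb E\zeta\zeta^T\|^{1/2}\big).$$
Substituting the value of $A_1$ proves the lemma. $\blacksquare$
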